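# Karmarkar's algorithm: a view from the half-plane

Claude

*Autonomous unpublished manuscript*

**Abstract** Powell (1989) found that Karmarkar's algorithm, with exact line searches, fails to minimize a linear function on the unit disc when the disc is described by all its tangents, weighted uniformly. His complete proof needs several pages of algebra. We give a short geometric proof. In suitable coordinates the potential function depends only on the distance from a fixed point, and an iteration is the construction of a right-angled triangle. The angles of successive triangles have a finite sum, which bounds the total progress. Thus, from every interior starting point off the axis of symmetry, the iterates converge to a boundary point that is not optimal, and we obtain an explicit lower bound on the error. We also give brief proofs of Powell's two theorems on convergence and general inequalities, for finitely many constraints, a bounded feasible region, a strictly feasible nonoptimal starting point and optimal value zero.

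## 1. Introduction

The algorithm of Karmarkar (1984) solves a linear programming problem by reducing a potential function, which combines the logarithm of the objective function with the logarithms of the constraint residuals. Powell (1989) proves three things about it. Each iteration reduces the potential function by at least a constant (his Theorem 4). The algorithm can be applied directly to general inequality constraints (his Theorem 7). Finally, when the constraints are all the tangents to a circle, the iterates can converge to a wrong point (his Section 6).

The last result is the one that he identifies as new, and it is our main subject. His argument takes a definite integral from tables, solves a linear system with an explicit $3\times3$ second derivative matrix, finds the step-length from a quadratic equation, and estimates the resulting recurrence. He omits most of the details because of their length. We replace these calculations by one change of variables and some plane geometry, and we omit nothing.

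Related work includes Powell (1993), who shows that with $n$ constraints the algorithm can take a number of iterations proportional to $n$. Todd (1994) and Tunçel and Todd (1996) study semi-infinite limits of interior point methods, and Vanderbei (1995) proves that the affine scaling algorithm can also converge to nonoptimal points of a semi-infinite problem. For the theorem that concerns us, however, I know of no proof other than Powell's.

The ingredients of our change of variables are classical. They are the Fejér–Riesz factorization of a trigonometric polynomial of degree one, and the passage from Klein's disc to Poincaré's half-plane. The cancellation that determines the search direction is known in the information geometry of linear filters (Choi and Mullhaupt, 2015). The little that we need of these facts is verified below. I believe that their application to Karmarkar's algorithm, and the summation of angles that finishes the proof, are new.

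Section 2 defines the algorithm. Section 3 derives Powell's Theorems 4 and 7 from one identity, so that all three of his results are proved here. That section condenses familiar arguments, and I do not claim that it improves on the shortest published ones, such as those of Blair (1986) and Padberg (1986) for the reduction in the potential function. An equivalence like Theorem 7 is also given by Bayer and Lagarias (1991). The new proof is in Section 4, which needs only the definition of an iteration. Section 5 compares it with the original.

## 2. The algorithm

We consider the problem

$$
\text{minimize } h^Ty,\quad y\in\mathcal R^r,\qquad\text{subject to } Z^Ty\ge0,\quad B^Ty=0,\quad b_0^Ty=1, \tag{2.1}
$$

and we write $s_1(y),\dots,s_n(y)$ for the components of $Z^Ty$. The standard form of Karmarkar's algorithm is the case $Z=I$. In Sections 2 and 3 we make Powell's assumptions. The feasible region is bounded, a solution $y^*$ has $h^Ty^*=0$, and a feasible point $y^{(1)}$ is given that satisfies $Z^Ty^{(1)}>0$ and $h^Ty^{(1)}>0$.

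Let $\mathcal Y$ be the null space of $B^T$. Let $\mathcal K$ and $\mathcal K_0$ be the subsets of $\mathcal Y$ on which $Z^Ty\ge0$ and $Z^Ty>0$ respectively. The potential function is

$$
W(y)=n\log h^Ty-\sum_{j}\log s_j(y),\qquad y\in\mathcal K_0 . \tag{2.2}
$$

At the point $y=y^{(k)}$, the search direction is the vector $v\in\mathcal Y$ that minimizes

$$
Q(v)=v^T\nabla W(y)+\tfrac12\sum_j\left(\frac{s_j(v)}{s_j(y)}\right)^2 . \tag{2.3}
$$

Then $y^{(k+1)}=y+\alpha v$, where $\alpha\ge0$ minimizes $W(y+\alpha v)$ subject to $y+\alpha v\in\mathcal K$. At the end of this range $W$ is given its limiting value, and the calculation stops if that value is $-\infty$. The iteration commutes with positive scalings of $y$, and $y^{(k)}$ represents the feasible point $y^{(k)}/b_0^Ty^{(k)}$. The following lemma shows that this point, the potential function and the search direction are well-defined.

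**Lemma 1** Every nonzero $u\in\mathcal K$ satisfies $b_0^Tu>0$. Further, $Z^T$ is one-to-one on $\mathcal Y$, and $h^Ty$ is positive on $\mathcal K_0$.

**Proof** Suppose that $u\in\mathcal K$ and $\beta=b_0^Tu\le0$. If $y$ is feasible, then so is $y+t(u-\beta y)$ for all $t\ge0$, and boundedness gives $u=\beta y$. This holds for the two different points $y^{(1)}$ and $y^*$, so $u=0$.

If $u\in\mathcal Y$ and $Z^Tu=0$, then both $u$ and $-u$ are in $\mathcal K$, so again $u=0$. Finally, every nonzero element of $\mathcal K$ is a positive multiple of a feasible point, so the objective function is nonnegative on $\mathcal K$. For $y\in\mathcal K_0$ and small $\epsilon>0$ we have $y-\epsilon y^{(1)}\in\mathcal K$, whence $h^Ty\ge\epsilon h^Ty^{(1)}>0$. □

## 3. Finitely many constraints

Let $v$ be the search direction at $y\in\mathcal K_0$, and let $d$ have the components $d_j=s_j(v)/s_j(y)$. The condition that $v$ minimizes $Q$ is the identity

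$$
\sum_j(1-d_j)\,\frac{s_j(w)}{s_j(y)}=n\,\frac{h^Tw}{h^Ty},\qquad w\in\mathcal Y. \tag{3.1}
$$

Both theorems of this section are read from it.

**Theorem 2** Under the assumptions of Section 2, every iteration reduces $W$ by at least $\frac14$.

**Proof** The choices $w=y$, $w=v$ and $w=y^*$ in equation (3.1) give in turn

$$
\sum_jd_j=0,\qquad n\,\frac{h^Tv}{h^Ty}=-\|d\|_2^2,\qquad \max_jd_j\ge1, \tag{3.2}
$$

the last because the numbers $s_j(y^*)$ are nonnegative and not all zero. For $\alpha=1/(2\|d\|_2)$ we have $|\alpha d_j|\le\frac12$, so $y+\alpha v\in\mathcal K_0$. Since $\log(1+t)\le t$ for $t>-1$ and $\log(1+t)\ge t-t^2$ for $t\ge-\frac12$, we find

$$
\begin{aligned}
W(y+\alpha v)-W(y)&=n\log\left(1-\alpha\|d\|_2^2/n\right)-\sum_j\log(1+\alpha d_j)\\
&\le-\alpha\|d\|_2^2+\alpha^2\|d\|_2^2=\tfrac14-\tfrac12\|d\|_2\le-\tfrac14 .
\end{aligned} \tag{3.3}
$$

The line search does at least as well. □

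The line search does have a solution. By (3.2) its range is bounded, and at the far end between $1$ and $n-1$ residuals vanish. There $W$ tends to $+\infty$ if the objective function is positive. Otherwise $W$ tends to $-\infty$, and problem (2.1) has been solved.

If $M$ bounds the residuals on the feasible region, then the objective function at the $k$-th feasible point is at most $M\exp(W(y^{(k)})/n)$. Hence Theorem 2 provides the usual bound on the number of iterations. Powell's constant is $\frac18$, and the best possible one is about $0.72$ (Anstreicher, 1989; McDiarmid, 1990).

We now compare the iteration with Karmarkar's, which applies to the problem

$$
\text{minimize } c^Tx,\quad x\in\mathcal R^n,\qquad\text{subject to } x\ge0,\quad A^Tx=0,\quad a_0^Tx=1, \tag{3.4}
$$

and has the potential function $V(x)=n\log c^Tx-\sum_j\log x_j$. Let $X=\mathrm{diag}(x_j)$ and let $\mathbf 1$ be the vector of ones. His iteration forms the orthogonal projection $\hat d$ of $\mathbf 1-nXc/c^Tx$ into the null space of $A^TX$. Apart from an arbitrary positive scaling, which we take to be one, the new point is $x+\alpha X\hat d$, where $\alpha$ minimizes $V$.

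**Theorem 3** Under the assumptions of Section 2, there is a problem (3.4) in $n$ variables, satisfying the same assumptions, such that $V(Z^Ty)=W(y)$ on $\mathcal K_0$. Karmarkar's algorithm, started at $Z^Ty^{(1)}$, generates the points $x^{(k)}=Z^Ty^{(k)}$.

**Proof** Choose $A$, with linearly independent columns, so that the null space of $A^T$ is $Z^T\mathcal Y$. By Lemma 1 there exist $c$ and $a_0$ such that $c^TZ^Tw=h^Tw$ and $a_0^TZ^Tw=b_0^Tw$ for all $w\in\mathcal Y$. Then $Z^T$ carries the feasible region, objective function and potential function of problem (2.1) to those of problem (3.4).

If $x=Z^Ty$, the null space of $A^TX$ is $X^{-1}Z^T\mathcal Y$. It contains $d=X^{-1}Z^Tv$, and equation (3.1) states that it is orthogonal to $\mathbf 1-nXc/c^Tx-d$. Hence $\hat d=d$ and $X\hat d=Z^Tv$. The two line searches therefore minimize the same function of $\alpha$, and the theorem follows by induction. □

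In particular, the case $Z=I$ shows that Theorem 2 applies to Karmarkar's original iteration.

The argument also covers the technique of Todd and Burrell (1986) for an unknown optimal value $\gamma^*$. Here $h$ is replaced by $h-\gamma b_0$, where $\gamma\le\gamma^*$. By equation (3.1), the numbers $(1-d_j)(h-\gamma b_0)^Ty$ are affine functions of $\gamma$, and they are not all positive at $\gamma=\gamma^*$. So, if they are all positive, one can raise $\gamma$ until the first of them vanishes, without passing $\gamma^*$. This change reduces $W$ and provides $\max_jd_j\ge1$, which is the only use of the optimal value in inequality (3.3).

## 4. Infinitely many constraints

Powell's example is the problem

$$
\left.\begin{array}{ll}
\text{minimize}& y_2+y_3,\qquad y\in\mathcal R^3,\\
\text{subject to}& s_\theta(y)=y_1\cos\theta+y_2\sin\theta+y_3\ge0,\quad 0\le\theta\le2\pi,\\
\text{and}& y_3=1
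\end{array}\right\}. \tag{4.1}
$$

In terms of $x=(y_1,y_2)/y_3$, it is the minimization of $1+x_2$ on the unit disc, the solution being $(0,-1)$. The algorithm is that of Section 2, with sums replaced by integrals and $n$ by $2\pi$. Thus $\mathcal K_0$ is the cone $y_3>(y_1^2+y_2^2)^{1/2}$, and

$$
\begin{aligned}
W(y)&=2\pi\log(y_2+y_3)-\int_0^{2\pi}\log s_\theta(y)\,d\theta,\\
Q(v)&=v^T\nabla W(y)+\tfrac12\int_0^{2\pi}\left(\frac{s_\theta(v)}{s_\theta(y)}\right)^2d\theta .
\end{aligned} \tag{4.2}
$$

We introduce a real variable $\lambda$ and a complex variable $z$, with $\mathrm{Im}\,z>0$, by the formula

$$
y=\frac{2e^{\lambda}}{|z+i|^2}\left(2\,\mathrm{Re}\,z,\;1-|z|^2,\;1+|z|^2\right). \tag{4.3}
$$

They are smooth coordinates on the whole of $\mathcal K_0$, the inverse map being $z=(y_1+i\sigma)/(y_2+y_3)$ and $e^\lambda=\frac12(y_3+\sigma)$, where $\sigma=(y_3^2-y_1^2-y_2^2)^{1/2}$. The point of the disc is

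$$
x=\frac{\left(2\,\mathrm{Re}\,z,\;1-|z|^2\right)}{1+|z|^2}, \tag{4.4}
$$

so the solution corresponds to $z=\infty$, and the rest of the unit circle to the real axis. Substitution of (4.4) in the equation of a straight line gives an equation that is linear in $|z|^2$ and $\mathrm{Re}\,z$. Therefore chords of the disc become semicircles with real centres, or vertical half-lines.

**Lemma 4** The potential function is

$$
W=4\pi\log\frac{2}{|z+i|}. \tag{4.5}
$$

During a line search, $z$ sets out directly away from the point $-i$. It follows the semicircle with real centre, or the vertical half-line, that has this tangent, and the range of the search extends to the end of that curve.

**Proof** We have $|z+i|^2+|z-i|^2=2(1+|z|^2)$ and $i(\bar z-i)(z-i)=2\,\mathrm{Re}\,z-i(1-|z|^2)$. Hence, by expanding the square, formula (4.3) gives

$$
s_\theta(y)=e^\lambda\,|1+qe^{i\theta}|^2,\qquad\text{where } q=q(z)=i\,\frac{z-i}{z+i},\quad |q|<1. \tag{4.6}
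$$

Thus $\log s_\theta(y)=\lambda+2\,\mathrm{Re}\log(1+qe^{i\theta})$. The last logarithm is a uniformly convergent series in positive powers of $e^{i\theta}$, so its integral is zero. Since $y_2+y_3=4e^\lambda/|z+i|^2$, equation (4.5) follows.

For any $v\in\mathcal R^3$, let $\dot\lambda$ and $\dot z$ be the derivatives of the coordinates along $v$. Differentiation of $\log s_\theta$ yields

$$
\frac{s_\theta(v)}{s_\theta(y)}=\dot\lambda+2\,\mathrm{Re}\,\bigl(g(\theta)\,\dot z\bigr),\qquad g(\theta)=\frac{q'(z)\,e^{i\theta}}{1+qe^{i\theta}}\ne0 . \tag{4.7}
$$

Both $g$ and $g^2$ contain only positive powers of $e^{i\theta}$, so their integrals vanish too. Therefore

$$
Q(v)=-4\pi\,\mathrm{Re}\,\frac{\dot z}{z+i}+\pi\dot\lambda^2+|\dot z|^2\int_0^{2\pi}|g|^2\,d\theta . \tag{4.8}
$$

At the minimum of this expression, $\dot\lambda=0$ and $\dot z$ is a positive multiple of $z+i$.

For this $v$ the function (4.7) is not identically zero and has integral zero, so some $s_\theta(v)$ is negative. Hence $y+\alpha v$ reaches the boundary of the cone, and it does so at a nonzero point because $\dot z\neq0$. Thus $x$ moves along a chord as far as the unit circle, which gives the stated path of $z$. □

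The lemma reduces an iteration to the following construction. Draw the circle with real centre that touches, at $z$, the ray from $-i$ through $z$. Then move forward along it to the point that is farthest from $-i$.

**Theorem 5** Let the algorithm, with exact line searches, be applied to problem (4.1) from a point $x^{(1)}$ of the open unit disc. If $x_1^{(1)}=0$, the first iteration finds the solution. Otherwise there is an infinite sequence of interior iterates, their potential values are bounded below, and they converge to a point of the unit circle that is not the solution. Specifically,

$$
1+x_2^{(k)}\ge\tfrac1{32}\bigl(x_1^{(1)}\bigr)^2,\qquad k=1,2,3,\dots. \tag{4.9}
$$

**Proof** If $x_1^{(1)}=0$, then $z$ moves up the imaginary axis to $\infty$, where $W=-\infty$. Otherwise we assume by symmetry that $x_1^{(1)}>0$, so $\mathrm{Re}\,z_1>0$, where $z_k$ denotes the value of $z$ at the $k$-th iterate.

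Suppose that $\mathrm{Re}\,z_k>0$, and write

$$
z_k+i=\rho_ke^{i\phi_k},\qquad 0<\phi_k<\tfrac12\pi .
$$

Let $p$ be the centre of the semicircle in Lemma 4. The search sets out upwards and to the right, so $p>\mathrm{Re}\,z_k$, and the search covers the whole of the semicircle to the right of $z_k$.

The triangle with vertices $-i$, $z_k$ and $p$ has a right angle at $z_k$. Let $\omega_k$ be its angle at $-i$. Then the distance from $-i$ to $p$ is $\rho_k\sec\omega_k$, and the radius of the circle is $\rho_k\tan\omega_k$. The point of the circle that is farthest from $-i$ lies on the ray from $-i$ through $p$, beyond $p$. It is above the real axis and to the right of $p$, so it is within the range of the search, and by (4.5) it is $z_{k+1}$. Thus $\mathrm{Re}\,z_{k+1}>0$, and we have the relations

$$
\phi_{k+1}=\phi_k-\omega_k,\qquad \rho_{k+1}=\rho_k\,(\sec\omega_k+\tan\omega_k). \tag{4.10}
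$$

Every gain in distance is therefore paid for by a loss of angle, and the angle stays positive. Since the secant increases on $[0,\frac12\pi)$, we find

$$
\log\frac{\rho_{k+1}}{\rho_k}=\int_0^{\omega_k}\sec t\,dt\le\int_{\phi_{k+1}}^{\phi_k}\sec t\,dt .
$$

The intervals on the right do not overlap, and they lie in $[0,\phi_1]$. Summation gives

$$
\rho_k\le\rho_1(\sec\phi_1+\tan\phi_1)\le 2\rho_1\sec\phi_1,\qquad k=1,2,3,\dots. \tag{4.11}
$$

So the points $z_k$ are bounded, while the solution is at infinity, and $W$ is bounded below by (4.5).

It remains to identify the limit and the constant. The sequences $\rho_k$ and $\phi_k$ are monotonic and bounded, so $z_k$ converges and $\omega_k\to0$. The construction gives $z_{k+1}+i=(1+\sin\omega_k)(p+i)$, so $\mathrm{Im}\,z_{k+1}=\sin\omega_k$ and the limit is real. Hence $x^{(k)}$ tends to a point of the unit circle.

Finally, equation (4.4) and the inequalities $1+|z|^2\le|z+i|^2\le2(1+|z|^2)$ imply

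$$
1+x_2^{(k)}\ge2/\rho_k^2\qquad\text{and}\qquad x_1^{(1)}\le4\cos\phi_1/\rho_1 .
$$

The second relation and (4.11) give $\rho_k\le8/x_1^{(1)}$, and then the first gives (4.9). □

## 5. Discussion

The proof of Theorem 5 never computes the search direction in the original variables or the step-length. Nor does it need Powell's preliminary step that $x_2^{(k)}$ eventually becomes negative, or his estimate of the rate at which the reductions in the potential function decay. Their place is taken by the observation that the angles $\omega_k$ sum to less than a right angle. The bound (4.9) comes as a by-product.

Powell's formulae can nevertheless be recovered from the triangle. The imaginary part of the equation $p+i=(z_k+i)(1-i\tan\omega_k)$ shows that $\omega_k=\arg z_k$. Thus, for $\mathrm{Re}\,z_1>0$, the whole algorithm is the recurrence

$$
z_{k+1}+i=(z_k+i)(1+\sin\omega_k)(1-i\tan\omega_k),\qquad\omega_k=\arg z_k . \tag{5.1}
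$$

Our $\omega_k$ turns out to be the auxiliary angle $\omega$ of his analysis, and the second part of (4.10) is equivalent to his equation (6.24). As a numerical check, formula (5.1) takes $x^{(1)}=(0.599,\,0.8)$ to $x^{(2)}=(0.70521,\,0.70216)$, in agreement with his Table 1.

The half-plane also displays the cause of the failure. A curve that followed the search direction continuously would be a ray from $-i$, and it would lead to the solution. The line search follows a circle instead, which bends towards the boundary. Vanderbei (1995) finds a similar contrast between continuous trajectories and discrete steps for the affine scaling algorithm.

Theorem 5 concerns exact line searches and the uniform distribution of $\theta$. The uniform distribution is what makes the integrals in Lemma 4 vanish, and the conclusion is not asserted for other weights or other step-length rules. For finitely many tangents Theorem 2 guarantees convergence, and it would be interesting to know whether the present construction can shorten the analysis of slow convergence in Powell (1993).
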